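# Off-Support Replay in Sequential Flow Matching: Quadratic Onset & a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form field of sequential flow matching is a Gaussian kernel average of $M$ stored targets. Andrade and Tobar showed that, at a query drawn from a stored component, this average collapses onto one target once the squared separation $\kappa$ of the path centres, in bandwidth units, exceeds a multiple of $\log M$. They left off-support queries open. We determine the worst case over all banks and dimensions when the query is an arbitrary state plus path noise. The logarithmic onset does not extend: replay is guaranteed if and only if $\kappa\gg M^2$. A square-root law takes its place. From $\kappa=2\log M$ onwards, any query averages at most $M^{1/2+o(1)}$ windows with high probability. For $\log M\ll\kappa\le M^{2-\eta}$, the largest possible perplexity of the weights, in geometric mean, is $(1+o(1))(2\pi eM^2/\kappa)^{1/4}$. These bounds come from the reverse log-Sobolev inequality and are attained by planar banks.

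## 1 Introduction

Given a finite bank of transitions and Gaussian conditional paths, the flow-matching objective is minimised by a kernel average of the stored velocities (Lim et al., 2026). When a single weight dominates, the field copies one stored transition. Andrade and Tobar (2026) prove that this *trajectory replay* occurs for every bank with $\kappa\ge32\log((M-1)/\delta)$, with probability at least $1-\delta$, provided that the query is generated by a stored window.

A forecaster is rarely queried in that way. Its input is a held-out state or its own previous output, and no window is singled out in advance. Andrade and Tobar observe larger effective sample sizes at such queries and propose extending their theory to them. We ask two questions. **Onset:** how much separation forces replay wherever the query lies? **Averaging:** below that separation, how many windows can share the weight?

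We make four contributions. (i) We show that the worst-case off-support onset has order $M^2$. The counterexample is a harmonic oscillator, whose rollout never replays. (ii) We prove a non-asymptotic square-root law: logarithmic separation halves the entropy available to the weights, at any distance from the bank. (iii) We find the dependence on $\kappa$, including the sharp constant. (iv) We find the exact exponent for $\kappa=\lambda\log M$, which changes regime at $\lambda=2$. Together, these results show that for $\kappa\ge1$ the worst-case perplexity of the weights is
$$
M^{o(1)}\,\max\Big\{Me^{-\kappa/4},\ \sqrt M\,\kappa^{-1/4},\ 1\Big\}.
$$

All statements concern the unrestricted empirical minimiser. They assume nothing about the dimension, the law of the data or independence between windows.

## 2 Preliminaries

**Posterior weights and notation.** Fix a flow time $t$, path centres $\mu_1,\dots,\mu_M\in\mathbb R^d$ with $M\ge2$, and a bandwidth $\sigma^2$. With conditional targets $u^{(j)}_t$, the empirical minimiser is
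$$
v^\star_t(x)=\sum_j\alpha_j\,u_t^{(j)}(x),\qquad \alpha_j\propto\exp\big(-\|x-\mu_j\|^2/2\sigma^2\big),\qquad\sum_j\alpha_j=1 .
$$
The bank is *$\kappa$-separated* if $\|\mu_j-\mu_l\|^2\ge\kappa\sigma^2$ for all $j\ne l$. Write
$$
m=\log M,\qquad \ell_j=-\log\alpha_j,\qquad H=\sum_j\alpha_j\ell_j .
$$
We count active windows by the effective sample size $\mathrm{ESS}=1/\sum_j\alpha_j^2$ and the perplexity $N=e^H$. They satisfy $1/\max_j\alpha_j\le\mathrm{ESS}\le N\le M$. Replay means $\mathrm{ESS}\to1$ in probability.

**Off-support queries.** We take
$$
x=z+\sigma\varepsilon,\qquad\varepsilon\sim\gamma:=\mathcal N(0,I_d),
$$
where $z$ is arbitrary. The sampler of Lim et al. (2026) starts each forecast step in this way, with $z$ the current state. Some noise is necessary for any bound, since a query equidistant from all centres has $\mathrm{ESS}=M$.

**Definition 1.** A *$\kappa$-separated logit system* is a family $L_j=a_j+\langle c_j,\varepsilon\rangle$, $j=1,\dots,M$, with arbitrary $a_j\in\mathbb R$ and $\|c_j-c_l\|^2\ge\kappa$ for $j\ne l$. Its weights are $\alpha_j\propto e^{L_j}$. We write $C=C(\varepsilon)$ for the covariance of the points $c_j$ under $\alpha$, and set $\Lambda(C)=\frac12\log\det(I+C)$.

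A query gives such a system, with $c_j=(\mu_j-z)/\sigma$ and $a_j=-\|c_j\|^2/2$. The definition also covers unequal prior weights and, after whitening, shared anisotropic covariances.

**Two entropy inequalities.** We use the following known results.

**Lemma 1** (Reverse log-Sobolev inequality; Artstein-Avidan et al., 2012; Caglar et al., 2016, Theorem 1). *If $e^{-V}$ is a probability density on $\mathbb R^d$ with $V$ convex and $C^2$, then*
$$
\int\Big(V+\tfrac12\log\det\nabla^2V\Big)e^{-V}\le\tfrac d2\log(2\pi e).
$$

**Lemma 2** (Entropic Kneser–Poulsen theorem; Aishwarya and Li, 2024, Theorem 1.7). *Let $T:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz, $X$ a finitely supported random vector and $g$ an independent standard Gaussian. The differential entropy of $T(X)+g$ is at most that of $X+g$.*

## 3 When Off-Support Replay Occurs

Proofs for Sections 3 and 4 are collected in Appendix A.

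Let $\sigma=1$ and $\Omega=\frac{2\pi}M\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Store one period of the oscillator $\dot x=\Omega x$, with exact interpolation:
$$
\mu_t^{(j)}=e^{(j+t)\Omega}(R,0)^\top,\qquad u_t^{(j)}=\Omega\mu_t^{(j)},\qquad 2R\sin(\pi/M)=\sqrt\kappa .
$$
This bank is $\kappa$-separated at every flow time. Take $z=0$, and let $(x_t)_{t\ge0}$ be the deterministic rollout obtained by concatenating flow steps from $x_0=\varepsilon$.

**Proposition 1** (A periodic orbit that is never replayed).

(i) *At $t=0$, we have $\max_j\alpha_j\le\big(1+e^{-\pi\|\varepsilon\|\sqrt\kappa/M}\big)^{-1}$.*

(ii) *If $M\to\infty$ and $1\le\kappa=o(M^2)$, then for every $\varepsilon\neq0$, uniformly in $t\ge0$,*
$$
\mathrm{ESS}(t,x_t)=(1+o(1))\sqrt{2/\|\varepsilon\|}\;\sqrt M\,\kappa^{-1/4}.
$$

In the normalisation of Andrade and Tobar, the state $z$ lies at distance $\rho=1/\sqrt2$ from the bank. The next theorem shows that no bank resists replay for longer.

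**Theorem 1** (Off-support onset is quadratic in $M$). *For every $\kappa$-separated bank and every $z$, with $R=\min_j\|z-\mu_j\|/\sigma$,*
$$
\mathbb E\Big[1-\frac1{\mathrm{ESS}}\Big]\le\min\Big\{\frac{2M}{\sqrt\kappa},\ \frac{14\log M+4R\sqrt{\log M}}{\kappa}\Big\}.
$$
*The supremum of the left side over banks and states tends to zero if and only if $\kappa/M^2\to\infty$.*

The second term identifies where the logarithmic law survives. If $z$ is within $b$ spacings of the bank, meaning $R\le b\sqrt\kappa$, then $\kappa\gg(1+b^2)\log M$ suffices.

**Remark 1** (Held-out queries). The failure also occurs for leave-one-out queries. Put $\lfloor M/\log M\rfloor$ centres on the circle, and the rest at points $De_i$, with $e_i$ orthonormal and orthogonal to its plane. Hold out one of the latter. Its squared distance is $D^2+R^2$ to every circle point and $2D^2$ to every other centre. As $D\to\infty$, its weights converge to those of a query at the centre of the circle. Thus, for $1\le\kappa\le M^{2-\eta}$, a $1-o(1)$ fraction of leave-one-out queries can have $\mathrm{ESS}=M^{1/2-o(1)}\kappa^{-1/4}$.

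## 4 What Limits Off-Support Averaging

The circle spreads its weight over fewer than about $\sqrt M$ windows. One might expect a high-dimensional bank to do much better, because the state $z$ can then set every offset $a_j$ freely. It cannot.

**Theorem 2** (Square-root law). *Every logit system satisfies*
$$
\mathbb E\big[H+\Lambda(C)\big]\le\log M. \tag{1}
$$
*If it is $\kappa$-separated, then*
$$
\mathbb E\log\mathrm{ESS}\le\mathbb E\log N\le\tfrac12\log M+\tfrac12Me^{-\kappa/8}.
$$

For $\kappa\ge16\log M$ the last term is at most $1/(2M)$.

The factor $\frac12$ has a simple source. Draw a window $J$ from the weights. Its entropy, at most $\log M$, is the sum of $\mathbb EH$ and the information that $J$ carries about the noise. Lemma 1 bounds this information below by $\mathbb E\Lambda(C)$, because widely spread weights are sensitive to the noise. Separation then forces $\Lambda(C)$ to be at least about $H$. Each unit of entropy in the weights is therefore charged twice.

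### 4.1 The sharp constant

Define
$$
N_\star=\big(2\pi e\,M^2/\kappa\big)^{1/4}.
$$

**Theorem 3** (Sharp square-root law). *Fix $\eta\in(0,1]$. For $M\ge M_0(\eta)$ and $\kappa\le M^{2-\eta}$, every $\kappa$-separated logit system satisfies the following.*

(i) *(mean) If $\kappa\ge350\log M$, then*
$$
\mathbb E\log N\le\log N_\star+\frac{16\log M}\kappa+\frac1{\log\log M}.
$$

(ii) *(tail) If $\kappa\ge\log^2M$, then $\mathbb P(N\ge yN_\star)\le(2/y)^{\eta/82}$ for all $y>0$.*

*These bounds are matched by planar banks:*

(iii) *(attainment) If $M\to\infty$ and $1\le\kappa=o(M^2)$, there are $\kappa$-separated banks in $\mathbb R^2$ and states $z$ with*
$$
\mathbb E\log N\ge\log N_\star-o(1),\qquad\mathbb E\log\mathrm{ESS}\ge\log\big(\sqrt{2/e}\,N_\star\big)-o(1).
$$

For $\log M\ll\kappa\le M^{2-\eta}$, the supremum of $\exp\mathbb E\log N$ over all dimensions, banks and states is thus $(1+o(1))N_\star$. The corresponding supremum for ESS is determined to within a factor $\sqrt{2/e}\approx0.86$.

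### 4.2 Logarithmic separation

**Theorem 4** (Transition at $2\log M$). *For $M$ larger than an absolute constant, every $\kappa$-separated logit system satisfies*
$$
\mathbb P\Big(N>e^{2m^{5/6}}\max\big\{Me^{-\kappa/4},\sqrt M\big\}\Big)\le e^{-m^{1/30}} .
$$
*If $\kappa\le2m$, a regular simplex queried at an equidistant state has $N\ge M^{1-o(1)}e^{-\kappa/4}$ with probability tending to one.*

The resulting regimes are as follows.

| Separation | Worst case off the support | Attained by |
|---|---|---|
| $\kappa=\lambda\log M$, $\lambda\le2$ | $N=M^{1-\lambda/4+o(1)}$ | simplex |
| $\kappa=\lambda\log M$, $\lambda\ge2$ | $N$ and $\mathrm{ESS}$ are $M^{1/2+o(1)}$ | circle |
| $\log M\ll\kappa\le M^{2-\eta}$ | $\exp\mathbb E\log N\sim N_\star$ | planar bank of Theorem 3(iii) |
| $\kappa\gg M^2$ | $\mathrm{ESS}\to1$ | every bank |

**Remark 2** (From averages to sharp bounds). Theorems 3 and 4 need more than (1), which allows noise draws of small entropy to compensate for draws of large entropy. We remove this freedom by tilting towards large entropy in a way that preserves log-concavity. The tilt creates two error terms, one of them dimension-dependent. They are the derivatives of a Rényi entropy with respect to noise level and temperature, so an extremal choice of these two parameters controls both.

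## 5 Related Work

The closed-form sequential field is due to Lim et al. (2026). The concentration parameter, the Gaussian log-weight gap and the question studied here come from Andrade and Tobar (2026).

Sharp transitions are known for random data through the random energy model (Derrida, 1981). Biroli et al. (2024) treat queries generated from training points. Biroli and Mézard (2024) treat fresh queries from the data law, which is the closest off-support analysis that we know. Both concern independent high-dimensional samples. Our simplex example is the classical random energy calculation.

For general Gaussian processes, Chatterjee (2008) and Ding, Eldan and Zhai (2015) prove the existence of many near-maximisers, and Chu and Raginsky (2025) bound expected soft maxima of centred processes. We know of no earlier square-root bound that is uniform over the means.

Several tools are borrowed. The information bound behind (1) is a one-sample counterpart of the log-determinant asymptotics of Clarke and Barron (1990). The prism argument for Theorem 1 follows Nazarov (2003). Varying the temperature to control fluctuations is standard in spin-glass theory. The Gaussian maximum-entropy bound and its use for integer variables can be found in Cover and Thomas (2006).

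## 6 Discussion and Limitations

Throughout the range $\log M\ll\kappa\ll M^2$, a bank replays its training queries, yet it may average a diverging number of windows at inference. The loss of concentration is nevertheless limited by $\sqrt M\kappa^{-1/4}$, and dimensions beyond two do not increase it. Since the offsets are arbitrary, Theorems 2–4 also apply to softmax attention with separated keys and a Gaussian query.

Our upper bounds concern a freshly perturbed query. They do not cover later points on an ODE trajectory, whose law is no longer Gaussian. They use the minimum separation, which can be small for finely sampled data. Theorems 1 and 2 hold for every $M$, but Theorems 3 and 4 require large $M$, and we have not optimised their error terms. We leave open the exact exponent for ESS when $\kappa<2\log M$, and the leading constant when $\kappa=\Theta(\log M)$.

## A Appendix: Proofs

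We write $\phi$ for the standard Gaussian density in any dimension and $\Phi$ for the one-dimensional distribution function.

### A.1 Proofs from Section 3

#### A.1.1 Proof of Proposition 1

Up to a common constant, the logits at $x$ are $R\|x\|\cos\vartheta_j$, where the angles $\vartheta_j\in[-\pi,\pi)$ form a grid of step $2\pi/M$.

(i) The two largest logits differ by at most
$$
R\|\varepsilon\|\big(1-\cos(2\pi/M)\big)=\|\varepsilon\|\sqrt\kappa\sin(\pi/M)\le\pi\|\varepsilon\|\sqrt\kappa/M .
$$

(ii) Increasing $t$ by one permutes the centres. The rollout therefore solves $\dot x=\Omega\bar\mu$ for all $t\ge0$, where $\bar\mu=\sum_j\alpha_j\mu_t^{(j)}$. Let $p_t$ be the mixture density. Since $\Omega$ is skew-symmetric,
$$
\frac d{dt}\log p_t(x_t)=\sum_j\alpha_j\big\langle\mu^{(j)}_t-x_t,\ \Omega\bar\mu-\Omega\mu_t^{(j)}\big\rangle=-\langle x_t,\Omega\bar\mu\rangle+\langle x_t,\Omega\bar\mu\rangle=0 .
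$$
Put $s_t=\|x_t\|$. Up to a constant, $\log p_t(x_t)=-s_t^2/2+\log\sum_je^{Rs_t\cos\vartheta_j}$. The last term lies between $Rs_t\cos(\pi/M)$ and $Rs_t+m$. Hence
$$
\Big|s_t-s_0-\frac{s_t^2-s_0^2}{2R}\Big|\le\frac mR+\frac{\pi^2(s_t+s_0)}{2M^2}.
$$
We have $R\ge M/2\pi$. For any fixed $\delta>0$ and large $M$, the inequality therefore excludes $|s_t-s_0|=\delta$. By continuity, $\sup_t|s_t-s_0|\to0$.

Set $v=M^2/(4\pi^2Rs_t)$. Then $v\sim M/(2\pi s_0\sqrt\kappa)\to\infty$ and $\sqrt v=o(M)$. The points $y_j=M\vartheta_j/(2\pi\sqrt v)$ form a grid of step $v^{-1/2}$. The unnormalised weights $e^{-Rs_t(1-\cos\vartheta_j)}$ converge to $e^{-y_j^2/2}$ on bounded sets. They are at most $e^{-2y_j^2/\pi^2}$, because $1-\cos\vartheta\ge2\vartheta^2/\pi^2$.

Convergence of Riemann sums, uniform in the offset of the grid, now gives
$$
\mathrm{ESS}\sim\frac{2\pi v}{\sqrt{\pi v}}\sim\sqrt{\frac{2M}{s_0\sqrt\kappa}} .\qquad\square
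$$

#### A.1.2 Proof of Theorem 1

*First bound.* Add independent standard Gumbel variables $\zeta_j$ to the logits. Given $\varepsilon$, index $j$ maximises $\tilde L=L+\zeta$ with probability $\alpha_j$. Given $\zeta$, the sets $V_j=\{\varepsilon:\tilde L_j=\max_l\tilde L_l\}$ are convex polyhedra. Almost surely the hyperplanes $\{\tilde L_j=\tilde L_l\}$ are distinct. Let $\gamma^+(F_{jl})$ be the surface integral of $\phi$ over $F_{jl}=V_j\cap V_l$.

For $l\ne j$ we have $\partial\alpha_j/\partial a_l=-\alpha_j\alpha_l$. Raising $a_l$ by $\delta$ removes from $V_j$ its intersection with a slab of width $\delta/\|c_j-c_l\|$ along $\{\tilde L_j=\tilde L_l\}$. The Gaussian measure of a slab is at most its width, so dominated convergence gives
$$
\mathbb E[\alpha_j\alpha_l]=\mathbb E_\zeta\,\gamma^+(F_{jl})/\|c_j-c_l\| .
$$

Consider a facet $F=F_{jl}$ of positive surface measure. One of its two cells has an outward unit normal $n$ with $\langle y,n\rangle\le0$ for $y\in F$. Assign $F$ to that cell. For $u\geq0$ we have $\phi(y+un)\ge\phi(y)e^{-u^2/2}$. The prism $\{y+un:y\in F,\ u>0\}$ therefore has Gaussian measure at least $\sqrt{\pi/2}\,\gamma^+(F)$.

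Prisms over different facets of one cell are disjoint up to null sets, since $y$ is the point of the cell nearest to $y+un$. Each cell is thus assigned surface measure at most $\sqrt{2/\pi}$, and
$$
\mathbb E[1-1/\mathrm{ESS}]=2\sum_{j<l}\mathbb E[\alpha_j\alpha_l]\le2\sqrt{2/\pi}\,M/\sqrt\kappa .
$$

*Second bound.* Draw $J\sim\alpha(\varepsilon)$. The divergence of $\varepsilon\mapsto\sum_j\alpha_jc_j$ is $\operatorname{tr}C=\frac12\sum_{j,l}\alpha_j\alpha_l\|c_j-c_l\|^2$. Gaussian integration by parts gives
$$
S:=\mathbb E\langle\varepsilon,c_J\rangle=\mathbb E\operatorname{tr}C\ge\tfrac\kappa2\,\mathbb E[1-1/\mathrm{ESS}].
$$
Let $W$ be the positive part of $\max_{c_j\ne0}\langle\varepsilon,c_j\rangle/\|c_j\|$. From $\mathbb P(W>w)\le\frac M2e^{-w^2/2}$ we get $\mathbb EW^2\le2\log(M/2)+2\le3m$. By Cauchy–Schwarz, $S^2\le3m\,\mathbb E\|c_J\|^2$.

Let $i$ index the centre nearest to $z$. Then $\sum_j\alpha_jL_j=\log\sum_je^{L_j}-H\ge L_i-m$. Taking expectations gives $\mathbb E\|c_J\|^2\le R^2+2m+2S$. So $S^2\le3m(R^2+2m+2S)$, and
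$$
S\le3m+\sqrt{15m^2+3mR^2}\le7m+2R\sqrt m .
$$

*Necessity.* Since $1/\mathrm{ESS}\le\max_j\alpha_j$, Proposition 1(i) keeps $\mathbb E[1-1/\mathrm{ESS}]$ bounded away from zero whenever $\kappa/M^2$ is bounded. $\square$

### A.2 Proofs from Section 4

For $\theta\in[0,\frac12]$ put $r=1-\theta$, and define
$$
\mathcal Z=\mathbb E\sum_j\alpha_j^r,\qquad Q(J=j,\,d\varepsilon)=\alpha_j(\varepsilon)^r\,\gamma(d\varepsilon)/\mathcal Z .
$$
For $\theta>0$ let $h=\theta^{-1}\log\mathcal Z$. Since $1\le\sum_j\alpha_j^r\le M^\theta$, we have $0\le h\le m$. The definitions and Jensen's inequality give
$$
\mathbb EN^\theta\le e^{\theta h},\qquad\mathbb E_Qe^{-\theta\ell_J}=e^{-\theta h},\qquad\mathbb E_Q\ell_J\ge h. \tag{2}
$$

#### A.2.1 Three lemmas

**Lemma 3** (Tilted entropy bound). *Every logit system satisfies*
$$
\log\mathcal Z+r\,\mathbb E_Q\ell_J+\mathbb E_Q\Lambda(rC)+\tfrac12\mathbb E_Q\big(\|\varepsilon\|^2-d\big)\le m .
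$$

*Proof.* Let $\mathcal Z_j=\mathbb E\alpha_j^r$. Under $Q$, given $J=j$, the noise has density $e^{-V}$ with
$$
V=\tfrac12\|\varepsilon\|^2+r\ell_j+\log\mathcal Z_j+\tfrac d2\log2\pi .
$$
The function $\ell_j=\log\sum_le^{L_l}-L_j$ has Hessian $C$ for every $j$. Hence $\nabla^2V=I+rC$, and Lemma 1 gives
$$
\log\mathcal Z_j+\mathbb E_Q\big[r\ell_j+\Lambda(rC)+\tfrac12(\|\varepsilon\|^2-d)\,\big|\,J=j\big]\le0 .
$$
Average with weights $q_j=\mathcal Z_j/\mathcal Z$, and use $\sum_jq_j\log\mathcal Z_j=\log\mathcal Z+\sum_jq_j\log q_j\ge\log\mathcal Z-m$. $\square$

**Lemma 4** (Separation forces spread). *Let $\alpha$ be a probability vector with entropy $H$, on at most $M$ points $c_j$ whose squared distances are at least $k$. Let $C$ be its covariance.*

(a) $\Lambda(C)\ge H-Me^{-k/8}$.

(b) $\Lambda(C)\ge\sum_j\alpha_j\min\{\ell_j,k/4\}-1-\sqrt k$.

(c) *If $m\ge50$, $k\ge64m$ and $H\ge H_0:=5\log^2m$, then*
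$$
\Lambda(C)\ge H+\frac12\log\frac{k-16m}{2\pi e}-\frac2m .
$$

*Proof.* Let $J\sim\alpha$ and $Y=c_J+g$, with $g$ an independent standard Gaussian. Gaussians maximise entropy at fixed covariance, so the mutual information satisfies $I(J;Y)\le\Lambda(C)$.

(a) When $J=j$, the posterior probability of $j$ given $Y$ is
$$
\Big(1+\sum_{l\ne j}\frac{\alpha_l}{\alpha_j}e^{-G_{jl}}\Big)^{-1},\qquad G_{jl}=\tfrac12\|c_j-c_l\|^2+\langle c_j-c_l,g\rangle .
$$
Here $G_{jl}$ is the log-weight gap of Andrade and Tobar, and $\mathbb Ee^{-G_{jl}/2}=e^{-\|c_j-c_l\|^2/8}$. For nonnegative $y_l$ we have $\log(1+\sum y_l)\le\sum\sqrt{y_l}$. Therefore
$$
H(J\mid Y)\le\sum_{j\ne l}\sqrt{\alpha_j\alpha_l}\,e^{-k/8}\le Me^{-k/8}.
$$

(b) Put $b=\sqrt{k/2}$. After embedding in a common space, $c_j\mapsto be_j$ is a contraction, and it extends to the whole space by Kirszbraun's theorem. By Lemma 2 it suffices to bound $I(J;Y)$ below when $c_j=be_j$. In that case
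$$
I(J;Y)=-\sum_j\alpha_j\,\mathbb E\log\Big(\alpha_j+e^{-k/4-bg_j}\sum_{l\ne j}\alpha_le^{bg_l-b^2/2}\Big).
$$
Jensen's inequality in $(g_l)_{l\neq j}$ lets us replace the inner sum by $1$. Finally,
$$
\log(\alpha_j+e^{-k/4-bg_j})\le\log2+b|g_j|-\min\{\ell_j,k/4\}.
$$

(c) Let $\omega$ be the largest eigenvalue of $C$, with unit eigenvector $n$.

*Case 1: $\omega\ge km^2$.* Put $w=\sqrt{k-16m}$ and $B=\lfloor\langle c_J,n\rangle/w\rfloor$. Let $U$ be independent and uniform on $[0,1]$. Then $B+U$ has differential entropy $H(B)$. Its standard deviation is at most $\sqrt\omega/w+1\le(1+1/m)\sqrt\omega/w$. Thus
$$
H(B)\le\tfrac12\log(2\pi e\,\omega/w^2)+1/m .
$$
Points with the same value of $B$ have projections onto $n^\perp$ at squared distance at least $k-w^2=16m$. Let $C'$ be the covariance of the projection, and $C'_B$ its conditional covariance given $B$. We have $\mathbb EC'_B\preceq C'$, and $\Lambda$ is increasing and concave. Part (a) gives
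$$
H(J\mid B)\le\mathbb E\Lambda(C'_B)+1/M\le\Lambda(C')+1/m .
$$
Add the two bounds and use $\Lambda(C)=\frac12\log(1+\omega)+\Lambda(C')$.

*Case 2: $\omega<km^2$.* Put $\tau=16m/k\le\frac14$. Part (a), applied to $\sqrt\tau c_j$, gives $\Lambda(\tau C)\ge H-1/M\ge4\log^2m$.

As a function of $u=\log(1+\tau y)$, the quantity $\log(1+y)=\log(e^u-1+\tau)-\log\tau$ is concave and vanishes at $0$. So $\log(1+y)/\log(1+\tau y)$ decreases in $y$. Applying this to each eigenvalue,
$$
\frac{\Lambda(C)}{\Lambda(\tau C)}\ge\frac{\log(1+km^2)}{\log(1+16m^3)}\ge1+\frac{\log(k/17m)}{4\log m}\ge1+\frac{\log k}{8\log^2m}.
$$
The middle step uses $1+16m^3\le17m^3\le m^4$. The last uses $\log(k/17m)\ge1$ and $1+\log(17m)\le2\log m$. Hence $\Lambda(C)\ge H-1/M+\frac12\log k$, which implies the claim. $\square$

**Lemma 5** (Extremal temperature and noise level). *Let $0<\theta\le\frac12$, and let $\psi\in C^1(0,\infty)$ be decreasing with $\psi(0+)=\infty$. Suppose that some $\kappa$-separated system has $h>\psi(\kappa)$. Then for some $k\in(0,\kappa]$ there is a $k$-separated system with $h>\psi(k)$ such that, with $A=-k\psi'(k)$,*
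$$
h+\mathbb E_Q\Lambda(rC)\le m+\theta A,\qquad\Delta:=\mathbb E_Q(\ell_J-H)\le4\theta A. \tag{3}
$$

*Proof.* For $(\beta,s)\in(0,1]^2$, the system $\beta(a_j+s\langle c_j,\varepsilon\rangle)$ is $k$-separated with $k=\beta^2s^2\kappa$. The function $h(\beta,s)-\psi(k)$ is positive at $(1,1)$ and tends to $-\infty$ as $\beta s\to0$. Choose a maximiser. Either parameter can be decreased there, so
$$
s\,\partial_sh\ge-2A,\qquad\beta\,\partial_\beta h\ge-2A .
$$
For the first derivative, substitute $y=s\varepsilon$ and differentiate the Gaussian density of $y$. For the second, use $\beta\partial_\beta\ell_j=\ell_j-H$. This gives
$$
\theta s\,\partial_sh=\mathbb E_Q(\|\varepsilon\|^2-d),\qquad\theta\beta\,\partial_\beta h=-r\Delta .
$$
Since $r\ge\frac12$, the bound on $\Delta$ follows. The other bound follows from Lemma 3, because $\log\mathcal Z+r\,\mathbb E_Q\ell_J\ge\theta h+rh=h$ by (2). $\square$

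In applications of Lemma 5, $rC$ is the covariance of $rk$-separated points, so Lemma 4 applies with separation $rk$.

#### A.2.2 Proof of Theorem 2

Take $\theta=0$ in Lemma 3. Then $\mathcal Z=1$, the noise is standard Gaussian under $Q$, and $\mathbb E_Q\ell_J=\mathbb EH$. This is (1). Lemma 4(a) gives the second claim. $\square$

#### A.2.3 Proof of Theorem 3(i) and (ii)

Let $K=41/\eta$ and $m^{-1/2}\le\theta\le1/K$. Put $\nu=1/(K\theta)$ and
$$
\psi(k)=\frac14\log\frac{2\pi eM^2}k+m\Big(\frac{128m}k\Big)^{\nu}+\frac{16m}k+K\theta+\frac2m .
$$
We claim that $h\le\psi(\kappa)$ for $M\ge M_0(\eta)$. Suppose not, and take the system given by Lemma 5. Since $k\le M^{2-\eta}$, the first term of $\psi(k)$ is at least $\eta m/4$. From $\psi(k)<h\le m$ we obtain
$$
h\ge\eta m/4,\qquad k>128m,\qquad rk\ge64m .
$$

*Small entropy is rare under $Q$.* Let
$$
\bar\ell=\mathbb E_Q[\ell_J\mid\varepsilon]=\frac{\sum_j\alpha_je^{\theta\ell_j}\ell_j}{\sum_j\alpha_je^{\theta\ell_j}}.
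$$
This expression increases in $\theta$, so $\bar\ell\ge H$. Also $\mathbb E_Q(\bar\ell-H)=\Delta$. By (2) and Jensen's inequality, $\mathbb E_Qe^{-\theta\bar\ell}\le e^{-\theta h}$. Two applications of Markov's inequality give, for large $M$,
$$
\begin{aligned}
Q(H<H_0)&\le Q(\bar\ell<h/2)+Q(\bar\ell-H>h/2-H_0)\\
&\le e^{-\theta h/2}+\frac\Delta{h/2-H_0}\le\frac1{m^2}+\frac{9\Delta}{\eta m}.
\end{aligned}
$$

*The contradiction.* Put $\Gamma=\frac12\log\frac{rk-16m}{2\pi e}\in[0,m]$. Lemma 4(a) and (c) give
$$
\Lambda(rC)\ge H+\Gamma\,\mathbf 1\{H\ge H_0\}-2/m .
$$
Since $\mathbb E_QH=\mathbb E_Q\ell_J-\Delta\ge h-\Delta$, it follows that
$$
\mathbb E_Q\Lambda(rC)\ge h+\Gamma-(1+9/\eta)\Delta-3/m .
$$
Insert this in (3). As $1+4(1+9/\eta)\le K$,
$$
h\le\tfrac12(m-\Gamma)+\tfrac12K\theta A+\tfrac3{2m}.
$$
Using $-\log(1-y)\le2y$ with $y=\theta+16m/k\le\frac12$,
$$
\tfrac12(m-\Gamma)\le\frac14\log\frac{2\pi eM^2}k+\frac\theta2+\frac{8m}k .
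$$
We have $A=\frac14+\nu m(128m/k)^\nu+16m/k$ and $K\theta\le1$. Therefore
$$
\tfrac12K\theta A\le\frac{K\theta}8+\frac m2\Big(\frac{128m}k\Big)^\nu+\frac{8m}k .
$$
Adding these bounds gives $h\le\psi(k)$, a contradiction.

*Conclusion.* The claim and (2) yield
$$
\frac1\theta\log\mathbb E\Big(\frac N{N_\star}\Big)^\theta\le K\theta+\frac{16m}\kappa+m\Big(\frac{128m}\kappa\Big)^{1/(K\theta)}+\frac2m. \tag{4}
$$
For (i), take $\theta=1/(2K\log m)$. Since $128/350<1/e$, the third term is at most $1/m$. By Jensen's inequality the left side is at least $\mathbb E\log(N/N_\star)$.

For (ii), take $\theta=1/(2K)=\eta/82$. When $\kappa\ge m^2$, the right side of (4) is $\frac12+O(1/m)\le\log2$. Markov's inequality finishes the proof. $\square$

#### A.2.4 Proof of Theorem 3(iii)

We first construct a one-dimensional logit system. Let $\xi_i=\Phi^{-1}(i/M)$ for $1\le i<M$, and set
$$
L_j=\sqrt\kappa\sum_{i<j}(\varepsilon-\xi_i),\qquad j=1,\dots,M.
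$$
Here $c_j=(j-1)\sqrt\kappa$, so the system is $\kappa$-separated. The sequence $L_j$ is concave in $j$ and is maximised at $j_0=\lceil M\Phi(\varepsilon)\rceil$.

*Pointwise limit.* Fix $\varepsilon$ and put $v=M\phi(\varepsilon)/\sqrt\kappa$. Then $v\to\infty$ and $\sqrt v=o(M)$. Linearising $\Phi^{-1}$ gives
$$
L_{j_0+i}-L_{j_0}=-i^2/(2v)+o(1)
$$
uniformly for $|i|=O(\sqrt v)$. By concavity, for large $M$ this difference is at most $-|i|/(3\sqrt v)$ whenever $|i|\ge\sqrt v$. Dominated convergence of Riemann sums gives
$$
N\sim\sqrt{2\pi ev},\qquad\mathrm{ESS}\sim2\sqrt{\pi v}.
$$

*An integrable lower bound.* Let $\phi_-=\phi(|\varepsilon|+1)$ and $u=M\phi_-/\sqrt\kappa$. We show that $\mathrm{ESS}\ge\sqrt u/e$. This is trivial if $u\le4$.

Otherwise, every integer $0\le i\le\sqrt u$ satisfies $i+1\le u\le M\phi_-$. Since $\phi\ge\phi_-$ on $[\varepsilon,\varepsilon+1]$,
$$
\frac{j_0+i}M\le\Phi(\varepsilon)+\frac{i+1}M\le\Phi\Big(\varepsilon+\frac{i+1}{M\phi_-}\Big)<1 .
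$$
So $\xi_{j_0+i}-\varepsilon\le(i+1)/(M\phi_-)$, and summation gives $L_{j_0}-L_{j_0+i}\le i^2/u\le1$. Hence $\mathrm{ESS}\ge1/\alpha_{j_0}\ge\sqrt u/e$.

Both $\log N$ and $\log\mathrm{ESS}$ are therefore at least $\frac12\log(M/\sqrt\kappa)-O(1+\varepsilon^2)$, and Fatou's lemma applies after subtracting the first term. Since $\mathbb E\log\phi(\varepsilon)=-\frac12\log2\pi e$,
$$
\mathbb E\log N\ge\frac12\log\frac{2\pi eM}{\sqrt\kappa}-\frac14\log2\pi e-o(1)=\log N_\star-o(1).
$$
The bound for ESS follows in the same way, with the factor $2\sqrt\pi/\sqrt{2\pi e}=\sqrt{2/e}$.

*Realisation by a bank.* Write $L_j=a_j+c_j\varepsilon$ and $b_j=a_j+c_j^2/2$. Take $z=0$ and
$$
\mu_j=\sigma\,(c_j,\ D-b_j/D)\in\mathbb R^2 .
$$
This bank is $\kappa$-separated. Up to a term independent of $j$, its logits converge to $a_j+c_j\varepsilon_1$ as $D\to\infty$. For fixed $M$, bounded convergence transfers both estimates with arbitrarily small loss. $\square$

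#### A.2.5 Proof of Theorem 4

*Upper bound.* A system with $\kappa>2m$ is also $2m$-separated, so assume $\kappa\le2m$. Take $\theta=m^{-4/5}$ and
$$
\psi(k)=m-\kappa/4+m^{5/6}+m^{6/5}\log(\kappa/k).
$$
Suppose that $h>\psi(\kappa)$, and take the system given by Lemma 5. Here $A=m^{6/5}$.

From $\psi(k)<h\le m$ we get $\log(\kappa/k)\le m^{-1/5}$, and hence $rk\ge\kappa-O(m^{4/5})$. We also have $h\ge\kappa/4+m^{5/6}$. By (2) and Markov's inequality,
$$
Q(\ell_J\le\kappa/4)\le e^{-\theta m^{5/6}}=e^{-m^{1/30}} .
$$

Let $Q'$ have the same noise marginal as $Q$, with $J\sim\alpha(\varepsilon)$ given $\varepsilon$. Then $\log(dQ/dQ')=\theta\ell_J-\log\sum_j\alpha_j^r$, so
$$
\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)=\theta\Delta\le4\theta^2A .
$$
By Pinsker's inequality, the total variation distance between $Q$ and $Q'$ is at most $\theta\sqrt A=m^{-1/5}$. Lemma 4(b) now gives
$$
\mathbb E_Q\Lambda(rC)\ge\frac{rk}4\,Q'(\ell_J>\kappa/4)-O(\sqrt m)\ge\frac\kappa4-O(m^{4/5}).
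$$
By (3), $h\le m-\kappa/4+O(m^{4/5})$. This contradicts $h>\psi(k)$ for large $M$.

Thus every $\kappa$-separated system has $h\le m-\kappa/4+m^{5/6}$. Markov's inequality applied to $\mathbb EN^\theta\le e^{\theta h}$ gives the stated tail.

*The simplex.* Let $b=\sqrt{\kappa/2}\le\sqrt m$, $\mu_j=\sigma be_j$ and $z=0$. Define the convex function $F(s)=\log\sum_je^{sb\varepsilon_j}$.

The number of indices with $\varepsilon_j\ge b$ is binomial with mean $e^{m-b^2/2-o(m)}\to\infty$. So $F(1)\ge m+b^2/2-o(m)$ with probability tending to one. For fixed $\delta>0$, Markov's inequality likewise gives $F(1+\delta)\le m+(1+\delta)^2b^2/2+o(m)$. On these events,
$$
H=F(1)-F'(1)\ge F(1)-\frac{F(1+\delta)-F(1)}\delta\ge m-\frac\kappa4-\frac{\delta m}2-o(m).
$$
Since $\delta$ is arbitrary, the claim follows. $\square$
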